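\documentclass{article}
\usepackage{amsmath,amssymb,a4wide}
\newenvironment{proof}{\noindent\textbf{Proof\ }}{\hspace*{\fill}$\Box$\medskip}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Broadcast Scheduling with Two Keys:\\ Header Length versus Extra Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bit-reversal protocol RBO broadcasts a cycle of $n$ frames so that a
receiver, started at any time, gets every frame with the key in a given
interval and wakes up for only $O(\log n)$ other frames. It needs no index. We
determine the price of this service when each record has two keys. We consider
deterministic protocols on a reliable channel that send each record once per
cycle, together with an $h$-bit header. The keys are integers from a range of
size between $n$ and $n^{O(1)}$.

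Without headers, the optimal number of wasted wake-ups is $\Theta(\sqrt n)$,
and it is $\Theta(n^{1-1/d})$ for any fixed number $d\ge2$ of keys. For
$\log^5 n\le E\le\sqrt n/2$, the header length necessary and sufficient for at
most $E$ wasted wake-ups is $\Theta(\log(n/E^2)\cdot\log_E n)$, both for
intervals of either key and for rectangles. If the receiver may also waste a
constant number $c\ge0$ of wake-ups per requested frame received so far, then
the optimum for intervals of either key is
$\Theta(\log(n/E^2)\cdot(\log_E n)^{1/(\lfloor2c\rfloor+1)})$. For rectangles
with $c\ge1/2$, our two bounds have different exponents. The lower bounds make
no assumption about the contents of the headers or about the memory and
computation of the receiver.
\end{abstract}

\section{Introduction}

The RBO protocol of Kik \cite{RBO,Notes} delivers a large database to battery
powered receivers. The broadcaster sorts $n$ frames by their keys, permutes
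them by bit reversal and repeats the resulting cycle. At any moment a receiver
may choose an interval of keys. From that moment it receives \emph{every}
frame with the key in this interval, and it sleeps through almost all the
others. Its \emph{extra energy}, the number of wake-ups for frames that it did
not request, is at most $4\log n+2$ by \cite{Notes}, and at most $2\log n+3$
by \cite{KGK}. No bandwidth is spent on an index.

This relies on the keys being linearly ordered. Records often have two
searchable attributes, or describe points in the plane. The report
\cite{Notes} suggests mapping such points to a line by Morton's order, which
serves the regions that are intervals of that order. We ask what it costs to
give the guarantee of RBO for both keys. The broadcaster may choose any order
of the records and attach any $h$ bits to each of them.

The answer is a trade-off between $h$ and the extra energy. Our model
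(Section~\ref{sec-model}) has deterministic protocols, a reliable channel, one
copy of each record per cycle, and integer keys from a range of size between
$n$ and $n^{O(1)}$. A \emph{strip} query restricts one of the two keys to an
interval, and a \emph{rectangle} query restricts both. The results are as
follows.
\begin{itemize}
\item Without headers, the optimal extra energy for box queries on $d\ge2$
keys is $\Theta(n^{1-1/d})$ (Theorems~\ref{thm-short} and~\ref{thm-kd}). Thus
no ordering of the frames does for two keys what bit reversal does for one.

\item For $\log^5n\le E\le\sqrt n/2$, the shortest headers that allow extra
energy $E$ have
\[
 \Theta\bigl(\log(n/E^2)\cdot\log_E n\bigr)
\]
bits, for strips and for rectangles (Corollary~\ref{cor-main}). For
polylogarithmic $E$ in this range, this is $\Theta(\log^2n/\log\log n)$.

\item Suppose that the extra energy may at each moment be as large as $ck+E$,
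where $k$ counts the requested frames received so far and $c\ge0$ is a
constant. In the same range of $E$, the optimum for strips is
\[
 \Theta\bigl(\log(n/E^2)\cdot(\log_E n)^{1/(\lfloor2c\rfloor+1)}\bigr).
\]
The exponent drops exactly at the multiples of $1/2$. For rectangles the same
lower bound holds, and we attain the exponent $1/(\lfloor c\rfloor+1)$.

\item In particular, headers of $O(\log n)$ bits do not suffice for
$E=n^{o(1)}$, whatever the constant $c$ is (Corollary~\ref{cor-linear}).
\end{itemize}

The main result is the lower bound of Theorem~\ref{thm-lower}. A receiver can
sleep only if earlier frames have told it something about later ones, so the
cycle contains redundant information. A receiver that has just started cannot
use what was announced long ago. We show that the redundancy must therefore be
paid for separately at many time scales.

\subsection{Example Applications}

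The question arises in direct extensions of the applications proposed for RBO:
\begin{itemize}
\item A record may carry a product number and a price, and a receiver may
filter by either of them.
\item A command for a sensor may be addressed by an identifier and by a group
number.
\item The records may be objects on a map, and a receiver may watch a
rectangular window.
\end{itemize}
When the payload of a frame is much longer than its keys, a second copy of
each record would nearly halve the useful bandwidth. A header costs much less.

\subsection{Related Work}

Indexes for a broadcast with one key were developed by Imielinski, Viswanathan
and Badrinath \cite{IVB}, Khanna and Zhou \cite{KZ}, and Xu, Lee and Tang
\cite{XLT}. For points in the plane there are indexes based on space-filling
curves \cite{ZLL,DSI,DZI}, evaluated mainly by experiments and cost models. We
know of no earlier lower bound on the size of a broadcast index for two keys.

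In random access memory, the $k$-d tree of Bentley \cite{Bentley} answers box
queries with overhead $O(n^{1-1/d})$ \cite{LW} and needs no pointers. Our
protocol without headers is this tree in preorder. Alt, Mehlhorn and Munro
\cite{AMM} proved a matching lower bound in a restricted comparison model.
Without their restriction, Fiat et al.\ \cite{Fiat} search a table by any one
of its keys in logarithmic time with no additional storage.
Theorem~\ref{thm-short} shows that this is impossible in our broadcast model.

Chazelle \cite{Ch86,Ch90} proved that on a pointer machine
$\Theta(n\log n/\log\log n)$ space is necessary and sufficient to report the
$k$ points of a rectangle in time $O(k+\mathrm{polylog}\,n)$. On the word RAM,
Chan, Larsen and P\u{a}tra\c{s}cu \cite{CLP} use less space by means of
\emph{ball inheritance}. The links of Section~\ref{sec-filter} adapt their
skip structure to a reader that can only move forward. Gr{\o}nlund and Larsen
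\cite{GL} proved a cell-probe lower bound for ball inheritance. Our lower
bound has a different source: it holds already for strips, which in random
access memory need only two sorted lists. It does not imply a bound for the
RAM. Its proof sums information over a hierarchy of time intervals, in the
spirit of P\u{a}tra\c{s}cu and Demaine \cite{PD}. Like the proof in \cite{GL},
it uses random sampling and ends with too short an encoding of a permutation.

\section{Notation and preliminaries}

We write $[[a,b]]$ for the set of integers $x$ with $a\le x\le b$. Logarithms
without a base are binary. Entropy, mutual information and expectation are
denoted by $H$, $I$ and $\mathbb E$. For any finite random variables $A,Y,Z$,
\begin{equation}\label{eq-entropy}
 H(A)\le I(Z;Y)+H(A\mid Z)+H(A\mid Y),
\end{equation}
because $H(A)-H(A\mid Z)=I(A;Z)\le I(A,Y;Z)\le I(Y;Z)+H(A\mid Y)$.

\subsection{The description of the model}\label{sec-model}

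The input is a set $P$ of $n$ points from $[[0,U-1]]^d$, where
$n\le U\le n^\beta$ for a constant $\beta\ge1$. Unless stated otherwise,
$d=2$. The broadcaster maps $P$ to a cycle of frames $Z_t=(p_t,w_t)$,
$0\le t<n$. Here $p_0,\dots,p_{n-1}$ is an ordering of $P$ and
$w_t\in\{0,1\}^h$ is the \emph{header}. The frame $Z_{t\bmod n}$ is sent in
the time slot $t$. Payloads carry no information about the keys, so we omit
them.

A receiver is started at an arbitrary slot $s$ with a query $Q$. It knows the
protocol, including $n$ and $U$. As in the analysis of RBO, it also knows the
slot number modulo $n$, and this is not charged to the header. Its decision to
wake up in a slot is a deterministic function of these data and of the frames
that it has received before. It must wake up in every slot $t\ge s$ whose
point lies in $Q$. These wake-ups are \emph{hits}, and all other wake-ups are
\emph{misses}.

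We speak of a \emph{$(c,E)$-protocol} if, for all $P$, $Q$, $s$ and all
$T\le n$, the slots $[[s,s+T-1]]$ satisfy
\[
 \#\text{misses}\le c\cdot\#\text{hits}+E .
\]
After $n$ slots the receiver has seen where all its hits are, so no further
misses are needed. A $(0,E)$-protocol thus has extra energy at most $E$ in the
sense of \cite{Notes}.

A \emph{box} is a product of $d$ closed intervals. A box in the plane is a
\emph{rectangle}, and a \emph{strip} is a rectangle that restricts only one
coordinate. Hidden constants may depend on $c$, $d$ and $\beta$, and $n$ is
sufficiently large.

\subsection{Blocks of time slots}

Fix an integer base $\lambda\ge2$. For $j\ge0$, a \emph{$j$-block} is a
nonempty set of the form
\[
 [[u\lambda^j,(u+1)\lambda^j-1]]\cap[[0,n-1]]
\]
with integer $u$. For $j<0$, a $j$-block means a $0$-block, that is, a single
slot. The $j$-block containing $t$ is $B_j(t)$. For a block $B$, let $Z_B$ be
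the sequence of its frames.

\section{The analysis of an arbitrary protocol}

We call $P$ a \emph{permutation input} if on each axis its coordinates are
$0,\dots,n-1$. There are $(n!)^{d-1}$ such inputs. Both lower bounds use only
these.

\begin{theorem}\label{thm-short}
Let $d\ge2$. Every $(c,E)$-protocol for the queries that fix the value of one
coordinate satisfies
\[
 (E+c+1)^d\cdot2^h\ge(n/e)^{d-1}.
\]
\end{theorem}

\begin{proof}
For each axis $i$ and each $v\in[[0,n-1]]$, start at slot $0$ a receiver that
requests the points whose $i$th coordinate is $v$. The frames
$Z_0,\dots,Z_{t-1}$ determine the set $W_{t,i}$ of those $v$ for which this
receiver wakes up in slot $t$.

Generate a random sequence of frames as follows. In slot $t$, choose the
header uniformly and choose the $i$th coordinate uniformly from $W_{t,i}$, all
independently. Stop if one of these sets is empty.

In the cycle of a permutation input, the $i$th coordinate of $p_t$ belongs to
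$W_{t,i}$. Each receiver has one hit, so $\sum_t|W_{t,i}|\le n(E+c+1)$. By the
inequality of arithmetic and geometric means, this cycle is generated with
probability
\[
 2^{-nh}\prod_{t,i}|W_{t,i}|^{-1}\ge2^{-nh}(E+c+1)^{-dn}.
\]
The $(n!)^{d-1}$ cycles are distinct, so their probabilities sum to at most
one. It remains to use $n!\ge(n/e)^n$.
\end{proof}

For $d=2$ this bound on $h$ never exceeds $\log n$, and it uses only one
starting slot. The next theorem exploits the freedom to start anywhere.

\begin{theorem}\label{thm-lower}
Let $c\ge0$ be a constant, let $r=\lfloor2c\rfloor+1$, and let
$\log n\le E\le\sqrt n/2$. Every $(c,E)$-protocol for strips has
\[
 h=\Omega\bigl(\log(n/E^2)\cdot(\log_E n)^{1/r}\bigr).
\]
\end{theorem}

\begin{proof}
Lemmas~\ref{lem-costly} and~\ref{lem-announce} describe what the receivers can
predict and bound the entropy of their predictions. Lemmas~\ref{lem-code}
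and~\ref{lem-sample} encode the input using a sample of these predictions.

Let $a\ge2$ be an integer constant, to be chosen at the end. Until then,
hidden constants depend on $c$ but not on $a$. Let $G$ be the least power of
two with $G\ge aE$, and put
\[
 \lambda=G^a,\qquad L=\lceil\log_\lambda n\rceil,\qquad
 D=\lfloor L^{1/r}\rfloor .
\]
Assume for now that $D\ge a$. Then $L\ge a$ and $G\le\lambda^{L-1}<n$. Hence
\begin{equation}\label{eq-param}
 L\log\lambda\le(1+2/a)\log n,\qquad L\le L\log G\le(2/a)\log n .
\end{equation}

Let $P$ be a uniformly random permutation input. Using blocks in base
$\lambda$, define
\[
 S_j=\sum_{B\text{ a $j$-block}}H(Z_B).
\]
We have $S_j\ge0$ for all $j$, and $S_j=S_0\le n(h+2\log n)$ for $j\le0$. By
telescoping, for each $k\ge1$,
\begin{equation}\label{eq-telescope}
 \sum_{b=1}^L(S_{b-k}-S_b)\le kS_0 .
\end{equation}

Fix an axis and a \emph{level} $b\in[[1,L]]$. In each $b$-block $C$, sort the
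points sent in $C$ along this axis and cut the sorted list into \emph{groups}
of $G$ points, the last group possibly smaller. Since $G$ divides $\lambda$,
there are $\lceil n/G\rceil\le2n/G$ groups in total. The \emph{receiver of a
group} starts at $\min C$ and requests the strip spanned by the group on this
axis. We observe it only during $C$. Its hits there are exactly the points of
the group.

For this axis and level, we assign a \emph{class} to each point $p_t$.
\begin{itemize}
\item It is a \emph{follower} if a point of its group is sent earlier in
$B_{b-1}(t)$. Otherwise it is a \emph{leader}.
\item A leader is \emph{costly} if the receiver of its group wakes up at least
$r$ times in $B_{b-1}(t)$ before $t$.
\item For any other leader, put $m_i=\min B_{b-D^i}(t)$, so that
$m_0\le m_1\le\dots\le m_r\le t$. One of the $r$ disjoint, possibly empty,
intervals $[[m_i,m_{i+1}-1]]$ contains no wake-up of its receiver. The least
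such $i\in[[0,r-1]]$ is the \emph{type} of the leader.
\end{itemize}
There are $r+2$ classes. The receiver wakes up in slot $t$, so a leader $p_t$
of type $i$ has the following property:
\begin{equation}\label{eq-predict}
 \text{the first wake-up of its receiver in $B_{b-D^i}(t)$ lies in
 $B_{b-D^{i+1}}(t)$.}
\end{equation}

\begin{lemma}\label{lem-costly}
For each axis and level, the receivers of the groups wake up at most $(c+2)n$
times in total, and at most $(c/r+2/a)n$ points are costly.
\end{lemma}

\begin{proof}
Together these receivers have $n$ hits and at most $cn+2nE/G\le(c+2/a)n$
misses. The wake-ups that make a leader costly are misses. Distinct leaders of
one group lie in distinct $(b-1)$-blocks, so no miss is counted twice.
\end{proof}

Let $b\in[[1,L]]$ and $i\in[[0,r-1]]$, and let $B$ be a $(b-D^i)$-block. For
each axis, take the points $p_t$ with $t\in B$ that have type $i$ at level
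$b$, sort them along this axis, and list their blocks $B_{b-D^{i+1}}(t)$ in
this order. Let $A_{b,i}(B)$ be the pair of these two lists. Let $A_{b,i}$ be
the sequence of $A_{b,i}(B)$ over all $(b-D^i)$-blocks $B$.

\begin{lemma}\label{lem-announce}
$H(A_{b,i})\le S_{b-D^i}-S_b+O(n)$.
\end{lemma}

\begin{proof}
Fix a $b$-block $C$. Let $V_C$ list the queries of all its groups, on both
axes. For a $(b-D^i)$-block $B\subseteq C$, let $Y_B$ consist of $V_C$ and the
frames of $C$ that precede $B$. We apply (\ref{eq-entropy}) to $A_{b,i}(B)$,
$Y_B$ and $Z_B$.

Given $Z_B$, the two lists are determined by marking, for each axis, the slots
whose points have type $i$. Thus $H(A_{b,i}(B)\mid Z_B)\le2|B|$.

Given $Y_B$, we can simulate each receiver of $C$ up to its first wake-up in
$B$, or see that it has none. Let $k_B$ be the number of the receivers that do
wake up in $B$. It is a function of $Y_B$. Each group has at most one leader
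in $B$, since $B$ lies within a $(b-1)$-block. For each of the $k_B$ receivers,
let one bit tell whether its group has a leader of type $i$ in $B$. By
(\ref{eq-predict}), the simulation then gives the entries of the lists, and
$V_C$ gives their order. Thus $H(A_{b,i}(B)\mid Y_B)\le\mathbb E[k_B]$.

Finally, by the chain rule,
\[
 \sum_{B\subseteq C}I(Z_B;Y_B)=\sum_{B\subseteq C}H(Z_B)-H(Z_C\mid V_C)
 \le\sum_{B\subseteq C}H(Z_B)-H(Z_C)+H(V_C).
\]
Now sum over all $C$ and use $H(A_{b,i})\le\sum_BH(A_{b,i}(B))$. We have
$\sum_B2|B|=2n$, and $\sum_Bk_B\le2(c+2)n$ by Lemma~\ref{lem-costly}. A query
is given by two coordinates, so $\sum_CH(V_C)\le8(n/G)\log n\le8n$.
\end{proof}

Let $J\subseteq[[1,L]]\times[[0,r-1]]$. For a fixed axis, call a point
\emph{covered} at level $b'$ if there is $(b,i)\in J$ such that the point has
type $i$ at level $b$ and
\[
 D^i\le b-b'<D^{i+1}.
\]
Let $u_J$ be the number of triples (axis, point, level) such that, for this
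axis and level, the point is a leader and is not covered.

\begin{lemma}\label{lem-code}
For each fixed $J$,
\[
 \log n!\le\sum_{(b,i)\in J}H(A_{b,i})+2nL(\log G+O(1))
 +\mathbb E[u_J]\log\lambda .
\]
\end{lemma}

\begin{proof}
We describe a message that determines $P$ for a decoder who knows $A_{b,i}$
for all $(b,i)\in J$. Each axis is handled separately, and a point is
identified with its coordinate on this axis. The stages are
$b'=L,L-1,\dots,1$. Before stage $b'$, the decoder knows the $b'$-block of
every point, and hence the groups of level $b'$. This holds initially, since
there is only one $L$-block. In stage $b'$ the message gives:
\begin{enumerate}
\item the class of each point at level $b'$, in $\lceil\log(r+2)\rceil$ bits;
\item for each leader that is not covered, its $(b'-1)$-block within its
$b'$-block, in $\log\lambda$ bits;
\item for each follower, the position within its group of the leader sent in
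the same $(b'-1)$-block, in $\log G$ bits.
\end{enumerate}
The decoder knows which points are covered from the classes read in earlier
stages. Suppose that a point is covered because of $(b,i)$. Since
$b-D^i\ge b'$, the decoder knows the $(b-D^i)$-blocks of all points. It can
therefore match the points of type $i$ at level $b$ with the entries of
$A_{b,i}$. This gives the $(b-D^{i+1})$-block of our point, and
$b-D^{i+1}\le b'-1$. So the decoder learns the $(b'-1)$-blocks of all leaders,
and then those of all followers.

At the end it knows the slot of every coordinate on both axes, which
determines $P$. It always knows how many bits to read next, so the code is
prefix-free once the $A_{b,i}$ with $(b,i)\in J$ are fixed. The expected
length of the message therefore bounds the conditional entropy of $P$ given
these variables. Since $H(P)=\log n!$, the lemma follows.
\end{proof}

Now put each pair $(b,i)$ into $J$ with probability $a/D^{i+1}\le1$,
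independently of the other pairs and of $P$.

\begin{lemma}\label{lem-sample}
For each $P$, the expectation of $u_J$ over $J$ is at most
$2nL\,(c/r+(4r+2)/a)$.
\end{lemma}

\begin{proof}
Costly leaders contribute at most $2nL(c/r+2/a)$, by Lemma~\ref{lem-costly}.

Fix an axis, a point and a type $i$. Since $D^{i+1}\le L$, we can split
$[[1,L]]$ into at most $2L/D^{i+1}$ windows of at most $D^{i+1}$ consecutive
levels. Within a window, scan downwards the levels $b$ at which the point has
type $i$. Stop at the first one with $(b,i)\in J$, if there is one. The
expected number of scanned levels is at most $D^{i+1}/a$. The point is covered
at all lower levels of the window, except for at most $D^i-1$ of them. Hence
the expected number of levels at which it has type $i$ and is not covered is
at most
\[
 \frac{2L}{D^{i+1}}\Bigl(\frac{D^{i+1}}a+D^i\Bigr)\le\frac{4L}a .
\]
Sum this over two axes, $n$ points and $r$ types.
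\end{proof}

By Lemma~\ref{lem-announce} and (\ref{eq-telescope}), the expectation of
$\sum_{(b,i)\in J}H(A_{b,i})$ over $J$ is at most
\[
 \sum_{i=0}^{r-1}\frac a{D^{i+1}}\,D^iS_0+O(nL)=\frac{ra}DS_0+O(nL).
\]
Averaging Lemma~\ref{lem-code} over $J$, and using Lemma~\ref{lem-sample} and
(\ref{eq-param}), we obtain
\[
 \log n!\le\frac{ra}D\,n(h+2\log n)+\Bigl(\frac{2c}r+O(1/a)\Bigr)n\log n .
\]
By the choice of $r$, the constant $\gamma=1-2c/r$ is positive. Fix $a$ so
that the term $O(1/a)$ is at most $\gamma/4$. Then, for large $n$,
\[
 h+2\log n\ge\frac{\gamma D}{2ra}\log n .
\]
Since $\log\lambda\le a\log(2aE)$, we have $D=\Omega((\log_En)^{1/r})$. If
$D\ge8ra/\gamma$, then our assumption $D\ge a$ holds and
$h\ge\gamma D\log n/(4ra)$, as required.

If $D<8ra/\gamma$, then $\log_En=O(1)$. In this case Theorem~\ref{thm-short}
gives, for large $n$,
\[
 h\ge\log(n/E^2)-3/2\ge\tfrac14\log(n/E^2),
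\]
because $\log e<3/2$ and $\log(n/E^2)\ge2$.
\end{proof}

\begin{corollary}\label{cor-linear}
If $c$ is a constant and $E=n^{o(1)}$, then every $(c,E)$-protocol for strips
has $h=\omega(\log n)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm-lower} with $\max\{E,\log n\}$ in place of $E$.
\end{proof}

\section{The protocols}

A \emph{pass} is the work of a receiver from a slot $s\in[[0,n-1]]$ to the end
of the cycle. The first $n$ slots of a receiver are covered by two passes, the
second one starting from slot $0$. It is therefore enough to bound the misses
in each prefix of a pass and to double the additive term.

\subsection{Filtering by tags}\label{sec-filter}

We begin with one-dimensional filtering for frames given in an arbitrary
order. Let $N\ge4$, $2\le\lambda\le N$ and $L=\lceil\log_\lambda N\rceil$. A
\emph{segment} of height $i\in[[0,L]]$ is a set
$[[u\lambda^i,(u+1)\lambda^i-1]]\subseteq[[0,\lambda^L-1]]$ with integer $u$.
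There are at most $2N^2$ segments. Each interval of $[[0,N-1]]$ is a disjoint
union of at most $2\lambda L$ segments. For a constant integer $q\ge0$, put
\[
 \eta_q(N,\lambda)=L^{1/(q+1)}\log N+L\log\log N .
\]

\begin{lemma}\label{lem-filter}
Suppose that some of $n\le N$ slots have \emph{tags} from $[[0,N-1]]$. There
are headers of $O(\eta_q(N,\lambda))$ bits with the following property. Given
$w\ge1$ disjoint segments, call a slot \emph{wanted} if its tag is in one of
them. A receiver started at any $s$ wakes up in all wanted slots of
$[[s,n-1]]$. At any moment when it has received $W$ wanted slots, it has had
at most $qW+O(w\lambda\log^3N)$ other wake-ups.
\end{lemma}

\begin{proof}
We use blocks in base $\lambda$. Let $D=\lceil L^{1/(q+1)}\rceil+1$. A number
$j\in[[1,L-1]]$ has at most $q+1$ digits in base $D$. Let $j^-$ be obtained
from $j$ by replacing its lowest nonzero digit with zero.

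\emph{Hashing.} Let $j\in[[1,L-1]]$, $M=\lambda^j\le N$ and
$\mu=\lceil\log(16N^3)\rceil$. Take $\mu$ independent random functions
$f_{j,1},\dots,f_{j,\mu}$ from the segments to a set of $2M$ cells. The
probability that, for some $k\in[[1,M]]$, some $k$ segments have all their
values within some $k$ cells is at most
\[
 \sum_{k\ge1}(2N^2\cdot2M\cdot2^{-\mu})^k<1.
\]
Fix, as a part of the protocol, functions for which this does not happen. By
Hall's theorem, any set of at most $M$ segments can be placed in distinct
cells, each segment $\sigma$ in one of the cells $f_{j,u}(\sigma)$. (This is
the matching argument of multiple-choice hashing, cf.\ \cite{FPSS}.)

\emph{Names.} The \emph{name} of a slot $t$ in a block $B$ is the largest
segment $\sigma$ such that $t$ is the first slot of $B$ with a tag in
$\sigma$, if such a segment exists. Distinct slots of $B$ have distinct names.
If $t$ is the first slot of $B$ with a tag in a segment $\sigma$, then in each
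block $B'$ with $t\in B'\subseteq B$ it has a name containing $\sigma$. This
name is determined by its height and by $\sigma$.

\emph{Directories and links.} Each $j$-block $B$ with $j\in[[1,L-1]]$ and
$\min B\ge2\lambda^j$ has a \emph{directory} of $2\lambda^j$ cells. It is
stored, two cells per header, in the slots
\[
 [[\min B-2\lambda^j,\ \min B-\lambda^j-1]].
\]
The named slots of $B$ are assigned distinct cells by hashing their names. A
\emph{$j$-link} to $t$ specifies $B_j(t)$. If $j>0$, it also gives the height
of the name of $t$ in this block and the index $u$ of the function that placed
this name. The cell of $t$ contains a $j^-$-link to $t$, whose block is
specified relative to $B$.

A $0$-link is followed by waking up in its slot. To follow a $j$-link with
$j>0$ for a segment $\sigma$, the receiver takes the segment of the given
height that contains $\sigma$, computes its cell, wakes up to read this cell,
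and follows the link found there. It gives up if the height is too small or
the cell is empty.

These wake-ups move forward in time. Indeed, a sub-block of $B$ of a level in
$[[1,j-1]]$ also has a directory, which begins no earlier than
$\min B-2\lambda^{j-1}\ge\min B-\lambda^j$. At most one cell is read for each
nonzero digit of $j$. This makes at most $q+1$ cells, and at most $q$ if $D$
divides $j$. If $t$ is the first slot of $B_j(t)$ with a tag in $\sigma$, then
following the $j$-link to $t$ ends in slot $t$.

\emph{Chains.} The header of a tagged slot $t$ contains its tag. For each of
the $L+1$ segments $\sigma$ containing the tag, it also contains a link to the
next slot $t'<n$ with a tag in $\sigma$, if there is one. The level $j$ of
this link is the largest positive multiple of $D$ with $3\lambda^j\le t'-t$,
or zero if there is no such multiple. If $j>0$, then $j<L$ and
$\min B_j(t')>t+2\lambda^j$. Hence the directory of $B_j(t')$ exists and comes
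after $t$, and $t'$ is the first slot of this block with a tag in $\sigma$. As
$t'-t<3\lambda^{j+D}$, the block is specified by $j$ and by an offset of at
most $3\lambda^D$ blocks from $B_j(t)$.

\emph{The receiver.} Put $s_0=s$. For $j\ge1$, let $s_j$ be the least multiple
of $\lambda^j$ that is at least $s+2\lambda^j$. Then $s_j\le s_{j+1}$ and
$s_L\ge n$, and the slots of the cycle in $[[s_j,s_{j+1}-1]]$ form at most
$3\lambda$ $j$-blocks. This splits $[[s,n-1]]$ into at most $3\lambda L$
blocks. Those of positive level have directories that begin no earlier than
$s$. The receiver does the following concurrently.
\begin{enumerate}
\item It wakes up in all $0$-blocks of this partition.
\item For each other block of the partition and each given segment $\sigma$,
it follows all $O(L\mu)$ possible links into this block, trying every height
and every index.
\item Whenever it receives a wanted slot, it follows the chain link for the
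given segment that contains the tag.
\end{enumerate}
For each given segment, rules 1 and 2 reach the first slot $t\ge s$ with a tag
in it. Rule 3 reaches all later ones. Rules 1 and 2 cause
$O(w\lambda L^2\mu)=O(w\lambda\log^3N)$ wake-ups. Rule 3 is applied once per
received wanted slot. It reads at most $q$ cells and ends in a wanted slot.

\emph{The length of a header.} The chain links take
$O(L(D\log\lambda+\log\log N))$ bits. For each $j$, a header holds at most two
cells of $O((j-j^-)\log\lambda+\log\log N)$ bits. At most $L/D^i$ numbers
$j<L$ have the lowest nonzero digit in position $i$, and for them
$j-j^-<D^{i+1}$. Thus $\sum_j(j-j^-)\le(q+1)LD$. Since
$L\log\lambda\le2\log N$, the total is $O(\eta_q(N,\lambda))$.
\end{proof}

\subsection{Rectangles and strips}

\begin{lemma}\label{lem-rect}
Any $n\le N$ points of $[[0,N-1]]^2$ can be sent with headers of
$O(\eta_q(N,\lambda))$ bits so that, for each rectangle, each prefix of a pass
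has at most $q\cdot\#\mathrm{hits}+O(\lambda^2\log^4N)$ misses.
\end{lemma}

\begin{proof}
Send the points in the order of their $x$-coordinates, and apply
Lemma~\ref{lem-filter} with the $y$-coordinates as tags. Let $2^{v(t)}$ be the
largest power of two dividing $t>0$, and let $v(0)=\lceil\log n\rceil$. The
header of slot $t$ also contains the $x$-coordinate sent in slot $t+2^{v(t)}$,
if $t+2^{v(t)}<n$.

Let the query be $[x',x'']\times[y',y'']$. The receiver wakes up in slot $s$
and searches for the first slot $s'\ge s$ with $x\ge x'$. From a slot $t$ with
$x<x'$, it \emph{jumps} to $t+2^{v(t)}$ if the coordinate stored in the header
exists and is less than $x'$. Otherwise it \emph{steps} to $t+1$. After a step
from $t$, the search cannot pass $t+2^{v(t)}$, and all slots strictly between
these two have smaller $v$. So there are $O(\log n)$ steps. Each jump
increases $v$, so the search takes $O(\log^2n)$ wake-ups.

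From $s'$ on, the receiver filters the tags in $[y',y'']$, using
$w=O(\lambda\log N)$ segments. It ends the pass when it receives a point with
$x>x''$. All wanted slots received before that are hits.
\end{proof}

For strips, one link can serve two hits. This matches the factor two in
Theorem~\ref{thm-lower}.

\begin{lemma}\label{lem-strip}
Let $N=nU$. Any input can be sent with headers of $O(\eta_q(N,\lambda))$ bits
so that, for each strip, each prefix of a pass has at most
$(q/2)\cdot\#\mathrm{hits}+O(\lambda^2\log^4N)$ misses.
\end{lemma}

\begin{proof}
Replace each coordinate $z$ by $zn+\rho$, where $\rho\in[[0,n-1]]$ is the rank
of the point on this axis, with ties broken arbitrarily. Replace a query
interval $[[z',z'']]$ by $[[z'n,z''n+n-1]]$. The hits do not change, and the
coordinates on each axis are now distinct elements of $[[0,N-1]]$.

On each axis, split the sorted points into consecutive \emph{pairs}. If $n$ is
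odd, the last pair has only one point. The union of the two matchings consists
of paths and cycles. Send these components one after another, a component with
consecutive vertices $v_1,\dots,v_k$ in the order $v_1,v_k,v_2,v_{k-1},\dots$.
The two points of each pair are then at most two slots apart.

We apply Lemma~\ref{lem-filter} once for each axis. For a pair with
coordinates $z_1\le z_2$, only its earlier slot is tagged. The header of this
slot also gives the offset of the partner. The tag $\tau$ is the number in
$[[z_1,z_2]]$ divisible by the highest power of two, and $\tau=0$ if $z_1=0$.
(This choice is borrowed from \cite{BBPV}.) Distinct pairs on one axis have
distinct tags.

Call the multiples of $2^i$ nearest to $z$ from below and from above, for
$0\le i\le\lceil\log N\rceil$, the \emph{roundings} of $z$. The tag $\tau$ is
a rounding of every $z\in[[z_1,z_2]]$. This is clear for $\tau=0$. Otherwise,
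let $2^i$ be the largest power of two dividing $\tau$. The numbers
$\tau\pm2^i$ are divisible by $2^{i+1}$, so they lie outside $[[z_1,z_2]]$,
and $|z-\tau|<2^i$.

The receiver filters the tags that lie in the query interval or are roundings
of its endpoints. This takes $O(\lambda\log N)$ disjoint segments. It also
wakes up for the partner of each wanted slot, and in the first two slots of
the pass. If the interval $[[z_1,z_2]]$ of a pair meets the query, then it
lies inside the query or contains one of its endpoints. In both cases the tag
is wanted, so no hit is lost.

All but $O(\log N)$ wanted pairs consist of two points of the query. At any
moment at most two partners are still to come. Hence, after $W$ wanted slots,
there have been at least $2W-O(\log N)$ hits and at most
$qW+O(\lambda^2\log^4N)$ misses.
\end{proof}

\subsection{Short headers}

In this subsection the coordinates may be arbitrary real numbers. We break
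ties in a fixed way and identify the coordinates with their ranks. A query
then becomes a box with half-integer endpoints. The receiver does not know
these endpoints, but it can compare them with each point that it receives.

Build a $k$-d tree with a parameter $m\in[[1,n]]$ as follows. A set of at most
$m$ points is a leaf, called a \emph{bucket}. For a larger set, the root is
its median on the current axis, and the two remaining parts form the subtrees.
The axes are used cyclically. The tree is sent in preorder, each bucket in
consecutive slots. Its shape depends only on $n$ and $m$, and its height is at
most $\lceil\log(n/m)\rceil$.

\begin{lemma}\label{lem-kd}
Let $d\ge2$. Suppose that a receiver started at the first slot of a bucket can
get all hits in this bucket with at most $M$ misses. Then, for each box, a
pass can be made with at most $m+O((M+1)(n/m)^{1-1/d})$ misses.
\end{lemma}

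\begin{proof}
To search a subtree, the receiver wakes up for its root. It then searches each
child such that the query extends to this child's side of the splitting
hyperplane. In a bucket it uses the assumed procedure. These visits occur in
preorder.

Give the root of the subtree the region $\mathbb R^d$, and let each split
divide the region of its node. The region of each visited node meets the
query. If the node causes a miss, then its region is not contained in the
query, so it meets one of the $2d$ hyperplanes bounding the query. At a split
along its own axis, such a hyperplane meets only one child. Hence it meets at
most $2^{\ell-\lfloor\ell/d\rfloor}$ regions at depth $\ell$. A subtree of
height $k$ therefore causes $O((M+1)2^{k(1-1/d)})$ misses.

The slots $[[s,n-1]]$ consist of at most one part of a bucket, followed by
whole subtrees, at most two of them rooted at each depth. The receiver listens
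to that part of a bucket and searches each subtree separately. The costs of
the subtrees form a geometric series.
\end{proof}

\begin{theorem}\label{thm-kd}
For each fixed $d\ge2$, there is a $(0,O(n^{1-1/d}))$-protocol for boxes with
$h=0$. This order of the extra energy is optimal for $h=0$.
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem-kd} with $m=M=1$, and Theorem~\ref{thm-short}.
\end{proof}

\begin{lemma}\label{lem-bucket}
For $d=2$ and $m\ge4$, the assumption of Lemma~\ref{lem-kd} can be met with
$M=O(m^{1/3})$ and headers of $O(\log m)$ bits.
\end{lemma}

\begin{proof}
We use ranks within the bucket, and each header contains both ranks of its
point. Let $g=\lceil m^{1/3}\rceil$. A point is a \emph{guide} if one of its
ranks is divisible by $g$. There are $O(m^{2/3})$ guides. They are sent first,
as a $k$-d tree with buckets of size at most one, and the first header gives
their number.

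The receiver searches this tree for the query rectangle and for each of the
four lines bounding it. This costs $O(m^{1/3})$ misses. The search for a line
visits the nearest guide on each side of it, because no splitting line
parallel to it separates it from this guide. From the ranks of the nearest
guides on the outer sides, the receiver obtains a rectangle $Q'$ with known
endpoints in rank space. (If there is no such guide, it uses the end of the
range.) The rectangle $Q'$ contains all requested points and at most $4g$
others.

The remaining points are sent by Lemma~\ref{lem-rect}, with ranks as
coordinates, $N=m$, $q=0$ and $\lambda=\lceil m^{1/7}\rceil$. Here $L\le7$, so
the headers have $O(\log m)$ bits. The receiver requests $Q'$ and has at most
$4g+O(m^{2/7}\log^4m)=O(m^{1/3})$ further misses.
\end{proof}

\subsection{The trade-off}

For an integer $r\ge1$, write $F_r=\log(n/E^2)\cdot(\log_En)^{1/r}$.

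\begin{theorem}\label{thm-upper}
Let $c\ge0$ be a constant and let $\log^5n\le E\le\sqrt n/2$. There is a
$(c,E)$-protocol for strips with $h=O(F_{\lfloor2c\rfloor+1})$, and a
$(c,E)$-protocol for rectangles with $h=O(F_{\lfloor c\rfloor+1})$.
\end{theorem}

\begin{proof}
First let $E\le n^{0.45}$, so that $\log n\le10\log(n/E^2)$. Take
$\lambda=\lceil E^{1/20}\rceil$. For strips use Lemma~\ref{lem-strip} with
$q=\lfloor2c\rfloor$. For rectangles use Lemma~\ref{lem-rect} with
$q=\lfloor c\rfloor$ and $N=U$. In both cases $\log N=O(\log n)$ and
$L=O(\log_En)$. Since $\log\lambda\ge\frac14\log\log n$, we have
$L\log\log N=O(\log n)$, and so $\eta_q(N,\lambda)=O(F_{q+1})$. The additive
term for two passes is $O(\lambda^2\log^4n)=O(E^{0.9})$, which is at most $E$
for large $n$.

Now let $E>n^{0.45}$. By Lemmas~\ref{lem-kd} and~\ref{lem-bucket}, two passes
have at most $2m+c_1\sqrt n/m^{1/6}$ misses, for some constant $c_1\ge1$. Take
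$m=\lceil(2c_1\sqrt n/E)^6\rceil$. Then $m=O(n^{0.3})$, so there are at most
$E$ misses for large $n$. The headers have $O(\log m)=O(\log(n/E^2))$ bits.
This $(0,E)$-protocol serves both kinds of queries.
\end{proof}

\begin{corollary}\label{cor-main}
Let $c\ge0$ be a constant and let $\log^5n\le E\le\sqrt n/2$. The least header
length of a $(c,E)$-protocol for strips is $\Theta(F_{\lfloor2c\rfloor+1})$.
For rectangles it is $\Omega(F_{\lfloor2c\rfloor+1})$ and
$O(F_{\lfloor c\rfloor+1})$. In particular, for $c<1/2$ it is
$\Theta(\log(n/E^2)\cdot\log_En)$ for both.
\end{corollary}

\begin{proof}
Every strip is a rectangle. Combine Theorems~\ref{thm-lower}
and~\ref{thm-upper}.
\end{proof}

\section{Implementation issues}

We have counted wake-ups and header bits, and not computation. The receiver of
Theorem~\ref{thm-kd} needs only comparisons of keys and a stack of $O(\log n)$
subtrees. The hash functions of Lemma~\ref{lem-filter} do not depend on the
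input, but we have only proved that they exist. A receiver that cannot
remember the slots of its hits may start a new pass in each cycle. It then
satisfies the same bound in each cycle separately.

The lower bounds depend on the service being that of RBO, with no requested
frame lost after the start, and on each record being sent once per cycle. If
each record is sent twice and the receiver needs only one of the copies, then
two interleaved RBO streams answer strip queries with logarithmic extra
energy. For $c>0$, Theorem~\ref{thm-lower} also uses the fact that the energy
bound holds at every moment, and not only at the end of the cycle.

We have not determined the optimal header length for $E<\log^5n$, nor the
optimal exponent for rectangles when $c\ge1/2$.

\end{document}
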